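# Three Strict Likelihood Modes of the Two-Component Birkhoff Model: A Proof by Hand

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ferudun exhibited a dataset of 2013 observations on $S_4$ whose likelihood has at least three strict local maxima of full support on the closed two-component Birkhoff model. His proof relies on exact computer certificates. We prove the same theorem, for the same data and the same three distributions, by a short argument that can be checked by hand. A three-term Cauchy–Schwarz inequality replaces the $16\times16$ Hessian certificate. Uniqueness of the nonnegative decomposition is read off from one $2\times2$ and one $2\times4$ array of fitted counts. No parameter chart is needed. As in the original result, each mode has a boundary component, and global optimality is not asserted.

## 1 The model and the result

To a nonnegative $4\times4$ matrix $T$ attach the vector

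$$w_T(\sigma)=\prod_{i=1}^4T_{i,\sigma(i)}\qquad(\sigma\in S_4),$$

and set $p_T=w_T/\operatorname{per}(T)$ when the permanent is positive. The distributions $p_T$ with $T$ positive form the Birkhoff model for ranked data [3, 4]. Write $\mathcal B_4$ for its closure in the probability simplex. The *closed two-component model* is

$$\mathcal M_4=\{\lambda p+(1-\lambda)q:\ p,q\in\mathcal B_4,\ 0\le\lambda\le1\}.$$

Positive counts $u_\sigma$ have log-likelihood $\ell_u(p)=\sum_\sigma u_\sigma\log p_\sigma$, where $\log0=-\infty$.

The question of multiple likelihood maxima for such a mixture appears in Problem 58 of the AIM list [1]. Ferudun answered it for $\mathcal M_4$ with the following theorem [2, Theorem 1.1].

**Theorem 1.1.** *Let the counts $u_\sigma$, which total $2013$, be*

| | $\sigma$ even | $\sigma$ odd |
|---|---|---|
| $\sigma(4)=4$ | 219 | 95 |
| $\sigma(4)\ne4$ | 49 | 70 |

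*Then at least three distinct distributions of full support are strict local maxima of $\ell_u$ on $\mathcal M_4$.*

The data, the modes and the overall plan come from [2]. One shows that a certain pair of components is a strict local maximum, that its sum has no other decomposition, and that compactness then gives a strict maximum among distributions. Our contribution is a direct proof of each of the first two steps, in Sections 2 and 3. Section 4 deduces the theorem, and Section 5 compares the two proofs. No lemma or certificate of [2] is used. Beyond calculus and linear algebra, we need only two classical facts about doubly stochastic matrices, stated in the proof of Lemma 2.1.

## 2 A strict maximum among pairs of components

We use unnormalized components, that is, elements of $\mathcal C=\{w_T:T\ge0\}$.

**Lemma 2.1.** *We have $\mathcal C=\{cp:c\ge0,\ p\in\mathcal B_4\}$. In particular, $\mathcal C$ is closed.*

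*Proof.* Every positive square matrix becomes doubly stochastic after a positive rescaling of its rows and columns [5], and rescaling does not change $p_T$. Every doubly stochastic matrix is a convex combination of permutation matrices [6], so it has positive permanent. Hence $T\mapsto p_T$ maps the doubly stochastic matrices onto a compact set, which contains $\mathcal B_4$. A scalar $c\ge0$ can be absorbed into one row. Conversely, if $T\ge0$ and $w_T\ne0$, adding $\varepsilon\downarrow0$ to all entries shows that $p_T\in\mathcal B_4$. ∎

Throughout, $\{i,j,k\}=\{1,2,3\}$, and the cycle $(ij4)$ sends $i\mapsto j\mapsto4\mapsto i$. Comparing monomials shows that every $W\in\mathcal C$ satisfies

$$W_{\rm id}\,W_{(ij)(k4)}=W_{(ij)}\,W_{(k4)},\tag{1}$$

$$W_{(ijk4)}\,W_{(j4)}=W_{(ij4)}\,W_{(jk4)},\tag{2}$$

$$W_{(ikj)}\,W_{(ij4)}=W_{(ij)}\,W_{(ikj4)},\tag{3}$$

$$W_{(ijk4)}\,W_{(kji4)}=W_{(ij)(k4)}\,W_{(jk)(i4)},\tag{4}$$

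$$W_{\rm id}\,W_{(ij4)}\,W_{(ji4)}=W_{(ij)}\,W_{(i4)}\,W_{(j4)}.\tag{5}$$

Call a function on $S_4$ *additive* if it has the form $a_\sigma=\sum_{h=1}^4t_{h,\sigma(h)}$ for a real matrix $t$. Additive functions satisfy (1)–(5) with sums in place of products.

Let $F$ be the set of 13 permutations that fix at least one of $1,2,3$, and let $D$ consist of the other 11. Solving (1), (2), (3) in turn gives the values on $D$ from those on $F$. So *an element of $\mathcal C$ that is positive on $F$ is determined by its values on $F$, and an additive function that vanishes on $F$ is zero.*

The pair of components found in [2], scaled to the sample size, is

$$U=8\,w_A,\quad V=\frac{31}{25}\,w_B,\qquad
A=\begin{pmatrix}3&2&2&1\\2&3&2&1\\2&2&3&1\\1&1&1&1\end{pmatrix},\quad
B=\begin{pmatrix}0&5&5&1\\5&0&5&1\\5&5&0&1\\1&1&1&1\end{pmatrix}.$$

Put $m=U+V$ and $r_\sigma=u_\sigma/m_\sigma-1$. In the following table, the first four columns make up $F$ and the last three make up $D$.

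| type of $\sigma$ | id | $(ij)$ | $(k4)$ | $(ij4)$ | $(ijk)$ | $(ij)(k4)$ | $(ijk4)$ |
|---|---|---|---|---|---|---|---|
| how many | 1 | 3 | 3 | 6 | 2 | 3 | 6 |
| $U$ | 216 | 96 | 72 | 48 | 64 | 32 | 32 |
| $V$ | 0 | 0 | 0 | 0 | 155 | 31 | 31 |
| $m$ | 216 | 96 | 72 | 48 | 219 | 63 | 63 |
| $u$ | 219 | 95 | 70 | 49 | 219 | 49 | 70 |
| $r$ | $1/72$ | $-1/96$ | $-1/36$ | $1/48$ | $0$ | $-2/9$ | $1/9$ |

The coordinates of $m$ sum to 2013. To avoid normalizing, we use the Poisson form of the log-likelihood,

$$L(x)=\sum_\sigma(u_\sigma\log x_\sigma-x_\sigma).$$

Below, a sum such as $\sum a_{(ij4)}$ runs once over each permutation of the indicated type.

**Lemma 2.2.** *If $(P,Q)\in\mathcal C\times\mathcal C$ is sufficiently close to $(U,V)$ and different from it, then $L(P+Q)<L(m)$.*

*Proof.* Near $(U,V)$, the vector $P$ is positive and $Q$ is positive on $D$. We write $o(1)$ for quantities that tend to zero as $(P,Q)\to(U,V)$.

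*Step 1: removing $Q$ from $F$.* Let $Q^0$ equal $Q$ on $D$ and $0$ on $F$. Since $\log(1+x)\le x$,

$$L(P+Q)-L(P+Q^0)\le\sum_{\sigma\in F}\Big(\frac{u_\sigma}{P_\sigma}-1\Big)Q_\sigma=\sum_{\sigma\in F}\big(r_\sigma+o(1)\big)Q_\sigma.$$

By (1), $Q_{\rm id}=o(1)\,Q_{(12)}$. By (3), both $Q_{(ij4)}$ and $Q_{(ji4)}$ have the form $(\frac15+o(1))\,Q_{(ij)}$. As $-\frac1{96}+\frac25\cdot\frac1{48}=-\frac1{480}$, the bound becomes

$$-\sum\Big(\frac1{480}+o(1)\Big)Q_{(ij)}-\sum\Big(\frac1{36}+o(1)\Big)Q_{(k4)}.$$

Thus $L(P+Q)\le L(P+Q^0)$ near $(U,V)$. Equality forces all $Q_{(ij)}$ and $Q_{(k4)}$ to vanish, and hence $Q=Q^0$.

*Step 2: the first derivative.* Write $P=Ue^a$ and $Q^0=Ve^b$ coordinatewise, taking $b=0$ on $F$. Then $(a,b)\to0$ as $(P,Q)\to(U,V)$. The function $a$ is additive, because a matrix representing the positive vector $P$ has positive entries. Taking logarithms in (4) and summing over $j=1,2,3$ gives

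$$\sum a_{(ijk4)}=2\sum a_{(ij)(k4)},\qquad\sum b_{(ijk4)}=2\sum b_{(ij)(k4)}.\tag{6}$$

Let $E$ be the vector space of all pairs $(a,b)$ such that $a$ is additive, $b$ vanishes on $F$, and (6) holds. By Step 1, it suffices to show that

$$G(a,b)=L(Ue^a+Ve^b)$$

has a strict local maximum at the origin of $E$.

The derivative of $G$ at the origin in the direction $(a,b)$ is $\sum_\sigma r_\sigma(U_\sigma a_\sigma+V_\sigma b_\sigma)$. The terms in $D$ sum to zero by (6) and the table. The terms in $F$ sum to

$$3a_{\rm id}+\sum a_{(ij4)}-\sum a_{(ij)}-2\sum a_{(k4)}.$$

This is zero too, by the additive form of (5) summed over the three pairs $\{i,j\}$.

*Step 3: the second derivative.* The second derivative of $-G$ at the origin in the direction $(a,b)$ is $H=\sum_\sigma H_\sigma$, where

$$H_\sigma=U_\sigma a_\sigma^2+V_\sigma b_\sigma^2-u_\sigma\frac{U_\sigma V_\sigma}{m_\sigma^2}(a_\sigma-b_\sigma)^2.$$

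There are three kinds of terms.

(i) If $\sigma\in F$, then $H_\sigma=U_\sigma a_\sigma^2$.

(ii) If $\sigma\in D$ is not a 4-cycle, then $u_\sigma\le m_\sigma$, so $H_\sigma\ge(U_\sigma a_\sigma+V_\sigma b_\sigma)^2/m_\sigma$.

(iii) If $\sigma$ is a 4-cycle, then $u_\sigma U_\sigma V_\sigma/m_\sigma^2\le70/4$, so

$$H_\sigma+9a_\sigma^2\ge\tfrac12\big(47a_\sigma^2+70a_\sigma b_\sigma+27b_\sigma^2\big).$$

The form on the right is positive definite, since $47\cdot27>35^2$.

The terms of kind (i) supply the extra $9a_\sigma^2$. Indeed, (2) gives $a_{(ijk4)}=a_{(ij4)}+a_{(jk4)}-a_{(j4)}$. Since $\frac1{24}+\frac1{24}+\frac1{36}=\frac19$, the Cauchy–Schwarz inequality yields

$$9a_{(ijk4)}^2\le24a_{(ij4)}^2+24a_{(jk4)}^2+36a_{(j4)}^2.$$

Summing over the six 4-cycles,

$$9\sum a_{(ijk4)}^2\le48\sum a_{(ij4)}^2+72\sum a_{(j4)}^2\le\sum_{\sigma\in F}H_\sigma.$$

Therefore

$$H\ge\sum\big(H_{(ijk4)}+9a_{(ijk4)}^2\big)\ge0.$$

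Suppose $H=0$. By (iii), $a$ and $b$ vanish on the 4-cycles, and so does $H_\sigma$. The other terms $H_\sigma$ are nonnegative, so they vanish as well. Now (i) gives $a=0$ on $F$, hence $a=0$ everywhere, and (ii) gives $b=0$. Thus $H$ is positive definite on $E$, and the origin is a strict local maximum of $G$. ∎

Lemma 2.2 controls only pairs near $(U,V)$. To pass to distributions, we must exclude distant pairs with the same sum.

## 3 The nonnegative fiber

In this section a subscript without parentheses, such as $3142$, denotes a permutation in the one-line notation $\sigma(1)\sigma(2)\sigma(3)\sigma(4)$.

**Lemma 3.1.** *If $P,Q\in\mathcal C$ and $P+Q=m$, then $\{P,Q\}=\{U,V\}$.*

*Proof.* It is enough to prove the following claim.

$(*)$ *In every such decomposition, one summand vanishes on all permutations that fix $1$.*

Indeed, conjugation by permutations of $\{1,2,3\}$ preserves $m$ and $\mathcal C$, so $(*)$ then holds with $2$ or $3$ in place of $1$. The summands cannot both vanish at the identity, so the same summand, say $Q$, occurs in all three cases. Then $P=m=U$ on $F$. These positive values determine $P$, so $P=U$ and $Q=V$.

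To prove $(*)$, write $P=w_X$ and $Q=w_Y$ with $X,Y\ge0$.

*Step 1: a constant block.* For $W=w_T$ we have

$$\begin{pmatrix}W_{3412}&W_{3421}\\W_{4312}&W_{4321}\end{pmatrix}=\alpha_T\beta_T^{\mathsf T},\qquad
\alpha_T=\begin{pmatrix}T_{13}T_{24}\\T_{14}T_{23}\end{pmatrix},\quad
\beta_T=\begin{pmatrix}T_{31}T_{42}\\T_{32}T_{41}\end{pmatrix}.$$

All four corresponding coordinates of $m$ equal 63, so

$$\alpha_X\beta_X^{\mathsf T}+\alpha_Y\beta_Y^{\mathsf T}=63\begin{pmatrix}1&1\\1&1\end{pmatrix}.$$

Suppose the two entries of $\alpha_X$ differ. Subtracting one row from the other shows that $\beta_X$ is a multiple of $\beta_Y$. Then $(63,63)^{\mathsf T}$ is also a multiple of $\beta_Y$, so $\beta_Y$ and $\beta_X$ are constant vectors. The same reasoning applies to $\alpha_Y$. Hence either both $\alpha$'s are constant or both $\beta$'s are.

Transposing $X$ and $Y$ exchanges these alternatives. It acts on coordinates by $\sigma\mapsto\sigma^{-1}$, which preserves $m$ and the assertion $(*)$. We may therefore assume that

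$$T_{13}T_{24}=T_{14}T_{23}\qquad\text{for }T=X\text{ and }T=Y.\tag{7}$$

*Step 2: a block of rank two.* Define

$$N(W)=\begin{pmatrix}W_{1324}&W_{1342}&W_{1423}&W_{1432}\\W_{3124}&W_{3142}&W_{4123}&W_{4132}\end{pmatrix},
\qquad\text{so that}\qquad
N(m)=\begin{pmatrix}96&48&48&72\\219&63&63&48\end{pmatrix}.$$

The first two columns of $N(w_T)$ are multiples of $(T_{11}T_{23},\,T_{13}T_{21})^{\mathsf T}$, and the last two are multiples of $(T_{11}T_{24},\,T_{14}T_{21})^{\mathsf T}$. Under (7) these two vectors are linearly dependent. So $N(P)$ and $N(Q)$ have rank at most one. Their sum $N(m)$ has rank two, so their row spaces are distinct lines that together span the row space of $N(m)$.

Put $\rho(\gamma)=(5-2\gamma,\,1,\,1,\,\gamma)$. The rows of $N(m)$ are $48\,\rho(\frac32)$ and $63\,\rho(\frac{16}{21})$. Their span is therefore

$$\{(n_1,n_2,n_3,n_4):\ n_2=n_3,\ \ n_1+2n_4=5n_2\}.$$

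Every nonzero nonnegative vector in this plane has $n_2>0$, and so is a positive multiple of some $\rho(\gamma)$. Hence the rows of $N(P)$ and $N(Q)$ are nonnegative multiples of $\rho(\gamma_P)$ and $\rho(\gamma_Q)$, respectively. After exchanging the summands if necessary, $\gamma_P>\gamma_Q$. Adding the rows shows that $\frac32$ and $\frac{16}{21}$ are weighted averages of $\gamma_P$ and $\gamma_Q$. Consequently

$$\gamma_P\ge\frac32,\qquad\gamma_Q\le\frac{16}{21}<1.\tag{8}$$

*Step 3: a forced equality.* For $W\in\mathcal C$ and either row $(n_1,n_2,n_3,n_4)$ of $N(W)$, comparing monomials gives

$$W_{1234}\,n_2n_3=W_{1243}\,n_1n_4.\tag{9}$$

Apply this to a nonzero row of $N(W)$, for $W=P$ and $W=Q$. We obtain $W_{1234}=\gamma_W(5-2\gamma_W)W_{1243}$, that is,

$$3W_{1243}-W_{1234}=(\gamma_W-1)(2\gamma_W-3)\,W_{1243}.$$

Since $3m_{1243}-m_{1234}=3\cdot72-216=0$, adding the two equations gives

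$$(\gamma_P-1)(2\gamma_P-3)\,P_{1243}+(\gamma_Q-1)(2\gamma_Q-3)\,Q_{1243}=0.$$

By (8), the coefficient of $P_{1243}$ is nonnegative and that of $Q_{1243}$ is positive. Thus $Q_{1243}=0$, and then $Q_{1234}=0$. Also $P_{1243}=72$, which forces $\gamma_P=\frac32$.

The first row of $N(m)$ is now a multiple of $\rho(\gamma_P)$. Since $\rho(\gamma_P)$ and $\rho(\gamma_Q)$ are independent, the first row of $N(Q)$ is zero. Its four entries, together with $Q_{1234}$ and $Q_{1243}$, are the values of $Q$ on the six permutations that fix $1$. This proves $(*)$. ∎

## 4 From pairs to distributions

*Proof of Theorem 1.1.* By Lemma 2.1 and the table, $p=m/2013$ is a point of $\mathcal M_4$ with full support. If it is not a strict local maximum, there are points $p_n\in\mathcal M_4\setminus\{p\}$ with $p_n\to p$ and $\ell_u(p_n)\ge\ell_u(p)$.

Write $2013\,p_n=P_n+Q_n$ with $P_n,Q_n\in\mathcal C$. These vectors are bounded and $\mathcal C$ is closed, so along a subsequence they converge to a decomposition of $m$ in $\mathcal C$. By Lemma 3.1 we may label them so that $(P_n,Q_n)\to(U,V)$. No pair $(P_n,Q_n)$ equals $(U,V)$, because $p_n\ne p$. For large $n$, Lemma 2.2 now gives

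$$\ell_u(p_n)-\ell_u(p)=L(P_n+Q_n)-L(m)<0,$$

a contradiction. So $p$ is a strict local maximum.

For $\tau$ in the group $K=\{{\rm id},(123),(132)\}$, define $p^\tau_\sigma=p_{\sigma\tau}$. This change of coordinates permutes the rows of the component matrices, so it is a homeomorphism of $\mathcal M_4$. It preserves the counts, because $\tau$ is even and fixes $4$. Each $p^\tau$ is therefore a strict local maximum of full support. On $K$, the vector $2013\,p^\tau$ equals $216$ at $\tau^{-1}$ and $219$ at the other two elements. Hence the three distributions are distinct. ∎

## 5 Comparison, sources and limitations

The table lists the computations in [2] and what takes their place here.

| Computation in [2] | Replacement |
|---|---|
| Scores in 19 coordinates | Identities (1) and (3)–(5) |
| Sixteen leading principal minors of the Hessian | Cauchy–Schwarz and $47\cdot27>35^2$ |
| Linear systems of ranks 18 and 20, drawn from 18 quadrics and 592 cubics, followed by a $6\times6$ matrix pencil | Two small blocks of $m$ and the sign of $(\gamma-1)(2\gamma-3)$ |
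| Rank calculations for recovering the gauge matrices continuously | Not needed, since Lemma 2.2 concerns the component vectors themselves |

Section 4 follows the compactness and symmetry argument of [2], which also uses binomial relations to study the fiber. The binomials themselves are classical. The $2\times2$ blocks of rank one and the first-row case of (9) appear in [4, Sections 3 and 4]. The Poisson form of the likelihood is a standard device for log-linear models. The formula for $H$ is an instance of the decomposition into complete and missing information [7]. Step 2 of Lemma 3.1 uses the familiar geometry of nonnegative factorizations of rank two; compare [8].

We have reproved Theorem 1.1 of [2] in full. That paper's separate results on parity-constant data and on equations of degree seven are not treated here. We do not determine the total number of modes, decide whether these three are global maxima, or produce a mode with two positive component matrices.
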